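\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[title]{appendix}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\relu}{\operatorname{ReLU}}
\newcommand{\Lip}{\operatorname{Lip}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\clip}{\operatorname{clip}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Optimally Stable Injective ReLU Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
An injective network can be used for inference from noisy data only if its inverse is stable. Puthawala, Kothari, Lassas, Dokmani\'c and de Hoop proved that injective ReLU networks approximate every continuous map from $\R^n$ to $\R^m$ when $m\ge 2n+1$. At accuracy $\eps$, their lower Lipschitz bound is of order $\eps^n$ divided by a power of the number of affine pieces of the network. We determine the optimal order. For every $m\ge 2n+1$, every continuous map on a ball of radius $R$ is within $\eps$ of a ReLU network whose lower Lipschitz constant on all of $\R^n$ is at least $c\,\eps/R$. No bound above $\eps/R$ is possible. The constant $c$ does not depend on the map, and it depends on the dimensions only through the expansivity $m/n$. One hidden layer suffices. For a Lipschitz target the same network also has an upper Lipschitz constant of the optimal order. The proof separates inputs one scale at a time, by rounding to periodic $n$-dimensional sets and projecting at random.
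\end{abstract}

\section{Introduction}

When a network $N:\R^n\to\R^m$ serves as a generative model or as a forward model in an inverse problem, one has to recover $x$ from a noisy observation of $N(x)$. Injectivity settles the noiseless case. With noise, the relevant quantity is the lower Lipschitz constant
\[
 \kappa(N)=\inf_{x\ne y}\frac{|N(x)-N(y)|}{|x-y|},
\]
whose reciprocal is the Lipschitz constant of $N^{-1}$ on the range of $N$.

The universality theorem of Puthawala et al.\ \cite[Theorem 5]{PKLDH} shows that injectivity does not restrict what can be approximated once $m\ge 2n+1$. It also estimates stability. If $N_\theta$ is an approximating network with $J$ affine pieces, then at the price of a further error $\eps$ on the ball $B(R)$ one obtains a network whose lower Lipschitz constant on that ball is at least
\begin{equation}\label{eq:old}
 \frac{C_1^{(n+m)n}}{(2n+\sqrt{m+n})^n\,(\|N_\theta\|_{C(B(R))}+R)^n}\cdot
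 \frac{\eps^n}{J^{2\ln(1+n/(m-2n))+C_2}}.
\end{equation}
This bound deteriorates with the dimension, with the size of the target and with its complexity. We show that at any fixed expansivity $m/n>2$ none of these losses is necessary.

\subsection{Our Results}

\paragraph{Universality results.}
Our main result is Theorem \ref{thm:main}. Let $m\ge 2n+1$. For every continuous $f:B(R)\to\R^m$ and every $\eps>0$ there is a ReLU network $N$, of any prescribed depth, such that
\[
 \sup_{B(R)}|N-f|\le\eps
 \qquad\text{and}\qquad
 \kappa(N)\ge c\,\frac{\eps}{R},
\]
where $c>0$ depends only on $m/n$. For $m\ge 2.1n$, say, $c$ can be taken to be an absolute constant. If $f$ is Lipschitz, then in addition $\Lip(N)\le C_m(\Lip(f)+\eps/R)$, and in fixed dimensions the width is polynomial in $R\Lip(f)/\eps$. Both Lipschitz bounds have the optimal order, and the condition on $m$ is necessary (Proposition \ref{prop:sharp}).

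\paragraph{Single-scale results.}
The main step is Proposition \ref{prop:sep}. It says that any Lipschitz map can be moved by at most $\delta$ so that all inputs at distance between $r/K$ and $r$ have outputs at distance at least $\delta K^{\beta-1}$. Here $\beta>0$ depends only on $m/n$, and so does the size required of $K$. Since $\beta>0$, the output scale shrinks more slowly than the input scale, and the step can be repeated without accumulating losses.

\subsection{Why Uniform Stability?}

A bound that involves the number of affine pieces suggests that a more expressive model has to be harder to invert. There is a geometric reason to expect this. A continuous map may visit a single $\eps$-ball arbitrarily often, and an injective approximation must keep all these sheets apart, in the case $m=2n+1$ with only one dimension to spare. Theorem \ref{thm:main} shows that the expectation is wrong: up to the factor $c$, no target is harder than a constant map. In particular, for the network of the theorem, any least-squares estimate $\hat x$ computed from $N(x)+e$ satisfies $|\hat x-x|\le 2R|e|/(c\eps)$, whatever the target was.

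\subsection{Related Work}

The closest work is \cite{PKLDH}. Its proof appends the input to the output and removes the extra coordinates by a generic projection, as in Whitney's embedding theorem. We use this device repeatedly, with other appended coordinates. The qualitative density of embeddings for $m\ge 2n+1$ is the Menger--N\"obeling theorem \cite{HW}. Universality has since been established for injective flows \cite{PLDH} and for injective neural operators \cite{FPLH}. We know of no earlier improvement of \eqref{eq:old}. Much more is known about the layerwise questions raised in \cite{PKLDH}: see \cite{FH} for the lower Lipschitz constant of a given layer, \cite{FGS} for the complexity of deciding injectivity, and \cite{MBBDN,Xie} for the threshold with Gaussian weights.

In geometry, Gromov and Guth \cite{GG} gave nearly sharp bounds for thick embeddings of $n$-dimensional complexes of bounded degree in $\R^m$, $m\ge2n+1$; a version for manifolds is in \cite{MW}. Their bounds depend on the size of the complex, and they are not statements about approximating a given map. Their idea of applying general position twice, at two different scales, is the model for Proposition \ref{prop:sep}.

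Several tools below are classical. Pushing a map into a cubical skeleton is due to Federer and Fleming \cite{FF}. Our projection lemma is a standard net argument, in the spirit of \cite{BW}, and Lemma \ref{lem:frame} is a form of Kashin's theorem \cite{Kashin}. Adding oscillations at finer and finer scales in the same coordinates goes back to Nash \cite{Nash}, and was used for metric embeddings by Naor and Neiman \cite{NN}. The passage from a smooth map to a shallow network uses Barron's sampling argument \cite{Barron} and a ridge representation as in \cite{OWSS}.

\subsection{Notation}

Throughout, $n\ge1$, $m\ge 2n+1$, and
\[
 d=m-2n,\qquad \mu=\frac{m}{d},\qquad \beta=\frac1{36\mu}.
\]
The letters $c,C$ denote positive absolute constants unless stated otherwise, and $c_m,C_m$ denote positive constants depending only on $m$. They may change from line to line. We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the operator norm, $B(R)$ for the closed ball of radius $R$ about the origin of $\R^n$, and $\iota:\R^n\to\R^m$ for the inclusion of the first $n$ coordinates. An inequality such as $|F-G|\le\delta$ is meant pointwise. When a pair $x,y$ is understood, $\Delta F=F(x)-F(y)$. Besides the Euclidean Lipschitz constant $\Lip(F)$ we use
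\[
 [F]=\sup_{x\ne y}\frac{|\Delta F|}{\|x-y\|_1}.
\]
For a Lipschitz map on $\R^n$ this equals $\max_i\operatorname{ess\,sup}|\partial_iF|$, and $[F]\le\Lip(F)\le\sqrt n\,[F]$. We set $\clip(t)=\max(-1,\min(1,t))$. A ReLU network is a composition of layers $x\mapsto\relu(Wx+b)$ followed by a linear map, and its depth is the number of these layers. By comparing volumes, a ball of radius $T\sqrt q$ with $T\ge1$ contains at most $(CT)^q$ points of $\Z^q$.

\section{Separating Inputs at a Single Scale}\label{sec:single}

\subsection{Scaffolds}

The factor $J$ enters \eqref{eq:old} because the projection has to avoid the differences of every pair of affine pieces. We first round the map into a fixed periodic set. Its short differences then lie in a bounded number of affine subspaces, however complicated the map is. The following definition lists what we need from such a set.

\begin{definition}[Scaffold]\label{def:scaffold}
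Let $q>n$ and $a,b\ge1$. An $(a,b)$-scaffold with $D$ labels is a set $S\subset\R^q$ together with a $\sqrt D$-Lipschitz map $\phi:S\to[0,\infty)^D$ such that the following hold.
\begin{enumerate}
\item[(S1)] If $L>0$ and $F:\R^n\to\R^q$ has $[F]\le L$, there is $s:\R^n\to S$ with $|s-F|\le1$ and $[s]\le aL$.
\item[(S2)] For each $T\ge1$ there is a family $\mathcal A_T$ of at most $(2T)^{bq}$ affine subspaces with this property. If $u,u'\in S$ and $|u-u'|\le T$, then $u-u'$ lies in a member of $\mathcal A_T$ of dimension at most $2n$. Moreover, for each $\rho\in(0,1]$, it lies within distance $\rho$ of a member of dimension at most
\[
 n+\#\{i:\ \phi_i(u)=0,\ \phi_i(u')\ge\rho\}.
\]
\end{enumerate}
\end{definition}

Thus differences are $2n$-dimensional in general, but nearly $n$-dimensional when the labels agree. We use two scaffolds. The first almost preserves Lipschitz constants. In the second, $b$ does not grow with the dimension.

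\begin{lemma}[Existence of Scaffolds]\label{lem:scaffold}
Let $q>n$.
\begin{enumerate}
\item[(a)] For each $\eta\in(0,1]$, $\R^q$ contains a $(1+\eta,\,Cq\log(2q/\eta))$-scaffold with at most $(2q/\eta)^{Cq^2}$ labels.
\item[(b)] $\R^q$ contains an $(a_q,C)$-scaffold with $q$ labels, where $a_q$ depends only on $q$.
\end{enumerate}
\end{lemma}

\subsection{Separation with a Gain}

\begin{proposition}[Single-Scale Separation]\label{prop:sep}
There is an absolute constant $C_0\ge2$ for which the following holds with $K_0=(2\mu)^{C_0\mu^2}$. Let $\delta,r,L>0$ and $K\ge K_0$, and let $g:\R^n\to\R^m$ satisfy $[g]\le L$. Then there is $g':\R^n\to\R^m$ such that $|g'-g|\le\delta$,
\begin{equation}\label{eq:sep}
 |g'(x)-g'(y)|\ge5\delta K^{\beta-1}\qquad\text{whenever } r/K\le|x-y|\le r,
\end{equation}
and
\begin{equation}\label{eq:seplip}
 [g']\le\gamma\,\bigl(L+\sqrt K\,\delta/r\bigr)
\end{equation}
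with $\gamma=C_m$. If also $\log K\ge(2/\eta)^{C_m}$ for some $\eta\in(0,1]$, one can take $\gamma=(1+\eta)^4$.
\end{proposition}

We outline the proof, which is in Appendix \ref{app:sep}. After rounding $g$ into a scaffold, we add a random linear combination of triangle waves of frequencies $1$ and $\Lambda$. The fast waves stretch short distances by a factor of order $\Lambda$. Differences of scaffold points have dimension $2n$, so there is no room for the waves to be in general position with respect to all of them. However, for pairs whose labels agree and whose waves have the same slopes, the scaffold and the waves each contribute only $n$ dimensions. Since $2n<m$, these pairs are separated. The remaining pairs are separated by appending the labels and slopes as extra coordinates. Finally we round again and project the extra coordinates away. The cost of this projection does not depend on $\Lambda$, so for large $\Lambda$ there is a net gain.

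\subsection{The Smallest Scales}

Finitely many applications of Proposition \ref{prop:sep} say nothing about very close inputs. These are handled by the next lemma. It loses a power of $K$, which the earlier gains will pay for.

\begin{lemma}[Smoothing with a Local Lower Bound]\label{lem:smooth}
There is $P\ge1$, depending only on $m$, with the following property. Let $a,K\ge1$ and $R_*>0$. Let $g:\R^n\to\R^m$ satisfy $[g]\le a$, and $g(x)=\iota x$ for $|x|\ge R_*$. Then there is a smooth $\tilde g$, equal to $\iota$ outside $B(R_*+4)$, such that $|\tilde g-g|\le 1/(7K)$,
\[
 |\tilde g(x)-\tilde g(y)|\ge cK^{-P}|x-y|\qquad\text{whenever }|x-y|\le1,
\]
and $|D^j\tilde g|\le CK^{j-1}$ for $1\le j\le n+3$. Here $c$ and $C$ depend only on $m$ and $a$.
\end{lemma}

\section{Universality and Stability of Injective Networks}\label{sec:main}

\begin{theorem}[Universal Approximation with Optimal Stability]\label{thm:main}
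Let $m\ge2n+1$ and $\mu=m/(m-2n)$. Let $R,\eps>0$ and let $f:B(R)\to\R^m$ be continuous. For every depth at least one there is a ReLU network $N:\R^n\to\R^m$ of that depth such that $|N-f|\le\eps$ on $B(R)$ and
\begin{equation}\label{eq:main}
 |N(x)-N(y)|\ge(2\mu)^{-C\mu^2}\,\frac{\eps}{R}\,|x-y|\qquad\text{for all }x,y\in\R^n,
\end{equation}
where $C$ is an absolute constant. If $f$ is Lipschitz, $N$ can be chosen so that also
\begin{equation}\label{eq:mainlip}
 \Lip(N)\le C_m\Bigl(\Lip(f)+\frac\eps R\Bigr),\qquad
 \operatorname{width}(N)\le\Bigl(2+\frac{R\Lip(f)}{\eps}\Bigr)^{C_m}.
\end{equation}
\end{theorem}

\begin{remark}[Comparison with \eqref{eq:old}]
Every compact set lies in a ball, so Theorem \ref{thm:main} contains the universality statement of \cite{PKLDH}. In the stability estimate, $\eps^n$ becomes $\eps$, the quantities $J$ and $\|N_\theta\|$ disappear, and the bound holds on all of $\R^n$. If $m\ge(2+\alpha)n$ then $\mu\le1+2/\alpha$, so the dependence on the dimension disappears as well. The construction in \cite{PKLDH} keeps the affine pieces of $N_\theta$, whereas ours adds neurons.
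\end{remark}

The following elementary facts show that the theorem is sharp. Part (b) is classical.

\begin{proposition}[Sharpness]\label{prop:sharp}\leavevmode
\begin{enumerate}
\item[(a)] Let $\ell\ge0$ and $f(x)=(\ell|x|,0,\dots,0)$. Every map $N$ with $|N-f|\le\eps$ on $B(R)$ has $\kappa(N)\le\eps/R$ and $\Lip(N)\ge\ell-2\eps/R$. More generally, if $f$ is any map with $f(x)=f(y)$ for two distinct points of $B(R)$, then $\kappa(N)\le2\eps/|x-y|$.
\item[(b)] If instead $m\le2n$, there is a continuous $f:B(R)\to\R^m$ that is not within $1/2$ of any continuous injective map.
\end{enumerate}
\end{proposition}

Hence the best lower Lipschitz constant at accuracy $\eps$ has exact order $\eps$ for \emph{every} continuous non-injective target. For $\ell$-Lipschitz targets in fixed dimensions, the best condition number $\Lip(N)/\kappa(N)$ that can be guaranteed has exact order $1+\ell R/\eps$.

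To prove Theorem \ref{thm:main} we extend $f$ so that it is linear far from the origin, and apply Proposition \ref{prop:sep} at input scales $r_0>r_1>\cdots$ with displacements $\delta_0>\delta_1>\cdots$. The ratio $\delta_j/r_j$ grows at each step, which lets us take $r_j/r_{j+1}$ doubly exponential in $j$. After a bounded number of steps we can therefore use the second form of \eqref{eq:seplip}, and the Lipschitz constants stay bounded. We finish with Lemma \ref{lem:smooth} and approximate the derivative of the resulting map, uniformly on $\R^n$, by that of a shallow network. The details are in Appendix \ref{app:main}.

\section{Conclusion}

The end-to-end doubling of dimension that makes injective ReLU networks universal also makes them optimally stable: accuracy $\eps$ on a ball of radius $R$ is compatible with a lower Lipschitz constant of order $\eps/R$, for every continuous target. Two questions are left open. We do not know whether the constant in \eqref{eq:main} has to tend to zero as $m/n$ decreases to $2$. We have also not tried to optimize the exponent in the width bound, and we do not know how many neurons optimal stability requires.

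\begin{appendices}

\section{Proofs from Section \ref{sec:single}}

The proofs use three auxiliary lemmas. These are stated and proved in Appendix \ref{app:misc}, which does not depend on the rest of the paper.

\subsection{Proof of Lemma \ref{lem:scaffold}}

\begin{proof}[Proof of (a)]
Let $\nu=\lceil2n/\eta\rceil$ and $\omega=1/(\nu\sqrt q)$. A \emph{cell} is a set of diameter at most $1$ that is the convex hull of at most $n+1$ points of $\omega\Z^q$. Let $S$ be the union of all cells. Under translation by $\omega\Z^q$ the cells fall into at most $(3/\omega)^{nq}$ classes. For each class, take as a label the distance to the union of the cells in that class, and repeat this label $n$ times. Each label is $1$-Lipschitz, and $D\le n(3/\omega)^{nq}\le(2q/\eta)^{Cq^2}$.

For (S1), let $h=1/(2nL)$. Use the standard triangulation with vertex set $h\Z^n$, in which the vertices of a simplex are joined by a path of $n$ edges of length $h$, one in each coordinate direction. At each vertex let $s$ be a point of $\omega\Z^q$ nearest to the value of $F$, and extend $s$ affinely over the simplices. The error at a vertex is at most $\omega\sqrt q/2\le\eta/(4n)=\eta Lh/2$. On a simplex, $\partial_is$ is the difference quotient along the edge in direction $i$. Hence $[s]\le(1+\eta)L$. A simplex has $\ell_1$-diameter $nh$, so its image has diameter at most $2Lnh=1$ and is a cell. Also $|s-F|\le Lnh+\eta/(4n)\le1$.

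For (S2), let $\mathcal A_T$ consist of the affine hulls of $Q-Q'$, where $Q,Q'$ are cells at distance at most $T+1$. Such a hull is determined by two classes and a lattice vector of length at most $T+3$. So there are at most $(9T/\omega)^{(2n+1)q}$ of them, which gives the stated value of $b$. The hull has dimension at most $2n$, and at most $n$ if $Q$ and $Q'$ are in the same class. This proves the first assertion of (S2).

For the second, let $u$ lie in the cell $Q$. The $n$ labels of the class of $Q$ vanish at $u$. If they are at least $\rho$ at $u'$, the permitted dimension is at least $2n$ and the first assertion applies. Otherwise $u'$ is within $\rho$ of a cell $Q'$ in the same class, and $u-u'$ is within $\rho$ of $Q-Q'$.
\end{proof}

\begin{proof}[Proof of (b)]
Let $\omega_0=1/(2\sqrt q)$. Let $S$ be the $n$-skeleton of the cubical grid $\omega_0\Z^q$, that is, the set of points with at most $n$ coordinates outside $\omega_0\Z$. Set $\phi_i(u)=\sqrt q\,\dist(u_i,\omega_0\Z)$ for $i\le q$. Then $\phi$ is $\sqrt q$-Lipschitz.

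Let $\mathcal A_T$ consist of the sets $\{z:z_i=\omega_0k_i\text{ for all }i\notin I\}$, where $I\subset\{1,\dots,q\}$, $k\in\Z^q$ and $|\omega_0k|\le T+1$. There are at most $(CT)^q$ of these. Given $u,u'$, let $\omega_0k$ be a grid point nearest to $u-u'$. The first assertion of (S2) holds with $I=\{i:\phi_i(u)>0\text{ or }\phi_i(u')>0\}$. The second holds with $I=\{i:\phi_i(u)>0\text{ or }\phi_i(u')\ge\rho\}$, because each coordinate outside this set contributes an error of at most $\rho/\sqrt q$.

For (S1), let $X_q$ be the scaffold of part (a) with $\eta=1$, scaled by $1/2$. It is closed and $\omega_0\Z^q$-periodic, and it has locally finite $n$-dimensional Hausdorff measure. By (a), $F$ is within $1/2$ of a map $s_q:\R^n\to X_q$ with $[s_q]\le2L$.

We now apply the Federer--Fleming projection. Suppose $k>n$ and $X_k$ is a closed periodic subset of the $k$-skeleton with locally finite $n$-dimensional measure. In the relative interior of each $k$-face choose, periodically, a point outside $X_k$. Let $\pi_k$ project $X_k$ radially from these points to the boundaries of the faces. It fixes the points of $X_k$ in the $(k-1)$-skeleton. It is Lipschitz on the part of $X_k$ in each closed face, with a common constant, since there are finitely many faces modulo periods. Thus $X_{k-1}=\pi_k(X_k)$ has the same three properties. A segment in $\R^n$ is covered by finitely many closed sets, each of which $s_k$ maps into a single face. A continuous map on a segment that is Lipschitz on each set of a finite closed cover is Lipschitz with the largest of these constants. Therefore $s_{k-1}=\pi_k\circ s_k$ satisfies $[s_{k-1}]\le C'[s_k]$, with $C'$ independent of $F$.

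The map $s=s_n$ takes values in $S$ and has $[s]\le a_qL$. No point leaves its closed grid cube, which has diameter $1/2$. Hence $|s-F|\le1$.
\end{proof}

\subsection{Proof of Proposition \ref{prop:sep}}\label{app:sep}

By rescaling the domain and the range we may assume $r=1$ and $\delta=3$. We prove both forms of \eqref{eq:seplip} together. For the first we use the scaffolds of Lemma \ref{lem:scaffold}(b) and set $\eta=1$. For the second we use those of Lemma \ref{lem:scaffold}(a) with the given $\eta$.

Let $(S,\phi)$ be the scaffold in $\R^m$, with $D$ labels. Put $p=4m$ and $q=m+D+2p$, and let $S'$ be the scaffold in $\R^q$. Take for $a$ and $b$ the larger of their values for $S$ and $S'$. Set
\[
 E=\Bigl(\frac{2q}{\eta d}\Bigr)^{bq/d},\qquad \Lambda=K^{1/(16\mu+2)}.
\]
Note that $E$ does not depend on $K$, that $E\ge2^{b\mu}$, and that $K^{2\beta}\le\Lambda\le\sqrt K$. A number $\rho\in(0,1/12]$ will be fixed in Step 3.

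\paragraph{Step 1: waves and labels.}
By (S1) choose $s:\R^n\to S$ with $|s-g|\le1$ and $[s]\le aL$. Let $G\in\R^{p\times n}$ be the matrix of Lemma \ref{lem:frame}, and let $\xi_1,\dots,\xi_{2p}$ be the rows of $G$ followed by those of $\Lambda G$. Define
\[
 w(t)=\dist(t,2\Z),\qquad \sigma(t)=(-1)^{\lfloor t\rfloor}\dist(t,\Z).
\]
Both are $1$-Lipschitz, and away from the integers the sign of $\sigma$ is the slope of $w$. Let
\begin{align*}
 v(x)&=p^{-1/2}\bigl(w(\ip{\xi_i}x)\bigr)_{i\le2p},\\
 \psi(x)&=\Bigl(\bigl(\clip(\phi_i(s(x))/\rho)\bigr)_{i\le D},\ \bigl(\clip(\sigma(\ip{\xi_i}x)/\rho)\bigr)_{i\le2p}\Bigr).
\end{align*}
Since $0\le w\le1$ and $\|G\|\le\sqrt p/4$,
\begin{equation}\label{eq:vpsi}
 |v|\le\sqrt2,\quad|\Delta v|\le\sqrt2,\quad[v]\le\Lambda,\quad|\psi|\le\sqrt q,\quad[\psi]\le\frac{\sqrt q}\rho(aL+\Lambda).
\end{equation}
Call a coordinate of $\psi$ \emph{bad} for the pair $x,y$ if its values at $x$ and $y$ differ by at least $1$. Call the row $\xi_i$ \emph{good} if its coordinate in $\psi$ is not bad. Let $e$ be the largest integer smaller than $d/2$. The pair is \emph{matched} if it has at most $e$ bad coordinates.

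For each good row there are $\varsigma_i\in\{\pm1\}$ and $k_i\in\Z$ with
\begin{equation}\label{eq:wave}
 \bigl|\sqrt p\,\Delta v_i-\varsigma_i(\ip{\xi_i}{x-y}-2k_i)\bigr|\le2\rho.
\end{equation}
To see this, write $t=\ip{\xi_i}x$ and $t'=\ip{\xi_i}y$. On each closed interval between consecutive integers, $w(t)$ has the form $\pm(t-2k)$. If $\sigma(t)\sigma(t')\ge0$, then $t$ and $t'$ lie in such intervals with equal slopes, and \eqref{eq:wave} holds with zero error. Otherwise goodness forces $\dist(t',\Z)<\rho$. Replacing $t'$ by the nearest integer reduces to the first case and changes the left side by at most $2\rho$.

\paragraph{Step 2: the differences of matched pairs.}
For $I\subset\{1,\dots,2p\}$, $\varsigma\in\{\pm1\}^{2p}$ and $k\in\Z^{2p}$, let
\[
 A'(I,\varsigma,k)=\bigl\{z\in\R^{2p}:\ \exists\,x'\in\R^n\ \ \forall\,i\notin I,\ \ \sqrt p\,z_i=\varsigma_i(\ip{\xi_i}{x'}-2k_i)\bigr\}.
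\]
This is an affine subspace of dimension at most $n+|I|$. For $T\in\{1,\Lambda\}$, let $\Sigma_T$ be the union of all products $A\times A'(I,\varsigma,k)$ that have dimension at most $2n+e$, where $A$ is in the family $\mathcal A_3$ of $S$ and $|k|\le3T\sqrt p$. There are at most $6^{bm}(CT)^{8m}$ such products. The sets $\Sigma_T$ do not depend on $\rho$.

We claim that if $x,y$ is matched, $|x-y|\le T/\Lambda$ and $|\Delta s|\le3$, then
\begin{equation}\label{eq:near}
 \dist\bigl((\Delta s,\Delta v),\Sigma_T\bigr)\le4\rho.
\end{equation}
Let $j$ be the number of bad coordinates among the first $D$, and let $I$ index the rows that are not good. Then $j+|I|\le e$. A label with $\phi_i(s(x))=0$ and $\phi_i(s(y))\ge\rho$ gives a bad coordinate. So by (S2), $\Delta s$ is within $\rho$ of some $A\in\mathcal A_3$ of dimension at most $n+j$. Take $\varsigma_i,k_i$ from \eqref{eq:wave} for $i\notin I$, and $\varsigma_i=1$, $k_i=0$ for $i\in I$. Then $\Delta v$ is within $2\sqrt2\rho$ of $A'(I,\varsigma,k)$. Finally, \eqref{eq:wave} gives $2|k_i|\le|\ip{\xi_i}{x-y}|+3$, and
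\[
 \sum_i\ip{\xi_i}{x-y}^2\le\frac p{16}(1+\Lambda^2)|x-y|^2\le pT^2.
\]
Hence $|k|\le3T\sqrt p$, which proves \eqref{eq:near}.

\paragraph{Step 3: separating matched pairs.}
Since $m-(2n+e)>d/2$, Lemma \ref{lem:proj} gives $M\in\R^{m\times2p}$ with $\|M\|\le1$ such that, for both values of $T$,
\[
 |u+Mz|\ge t_T|(u,z)|\quad\text{on }\Sigma_T,\qquad\text{where } 1\ge t_T\ge E^{-C}T^{-16\mu}.
\]
Let $\bar g=s+Mv$. Then $|\bar g-g|\le1+\sqrt2$ and $[\bar g]\le aL+\Lambda$.

Consider a matched pair with $1/K\le|x-y|\le1$. If $|\Delta s|>3$, then $|\Delta\bar g|\ge3-\sqrt2\ge1$. Suppose $|\Delta s|\le3$. Put $(T,\lambda)=(1,\Lambda)$ if $|x-y|\le1/\Lambda$, and $(T,\lambda)=(\Lambda,1)$ otherwise. In both cases $|x-y|\le T/\Lambda$ and $\lambda|x-y|\le1$. The map $(u,z)\mapsto u+Mz$ has norm at most $\sqrt2$, so \eqref{eq:near} gives
\[
 |\Delta\bar g|\ge t_T|\Delta v|-10\rho.
\]
By Lemma \ref{lem:frame}, at least $m$ rows $\xi_i$ of $\lambda G$ satisfy $c\lambda|x-y|\le|\ip{\xi_i}{x-y}|\le1/2$. At least $m-e\ge p/8$ of them are good. For these, \eqref{eq:wave} gives $\sqrt p\,|\Delta v_i|\ge c\lambda|x-y|-2\rho$. Therefore $|\Delta v|\ge c\lambda|x-y|-\rho$ with a smaller $c$, and
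\[
 |\Delta\bar g|\ge c\,t_T\lambda|x-y|-11\rho.
\]
In the first case $t_T\lambda|x-y|\ge E^{-C}\Lambda/K$. In the second it is at least $E^{-C}\Lambda^{-16\mu-1}$, which also equals $E^{-C}\Lambda/K$. So $|\Delta\bar g|\ge E^{-C_*}\Lambda/K-11\rho$ for an absolute constant $C_*$. We now fix
\[
 \rho=\frac{E^{-C_*}\Lambda}{12K}.
\]
With this choice, $|\Delta\bar g|\ge\rho$ for every matched pair with $1/K\le|x-y|\le1$.

\paragraph{Step 4: separating all pairs.}
Define $F=(\bar g,\ \eta\rho q^{-1/2}\psi):\R^n\to\R^q$ and $\tau=\frac13\eta\rho\sqrt{d/(2q)}$. An unmatched pair has $|\Delta\psi|\ge\sqrt{d/2}$, and $3\tau\le\rho$. Together with Step 3 this shows that
\[
 |\Delta F|\ge3\tau\qquad\text{whenever }1/K\le|x-y|\le1.
\]
By \eqref{eq:vpsi}, $[F]\le(1+\eta)(aL+\Lambda)$. Applying (S1) to $F/\tau$ gives $s'=(u,z):\R^n\to\tau S'\subset\R^m\times\R^{q-m}$ with
\[
 |s'-F|\le\tau,\qquad[s']\le a(1+\eta)(aL+\Lambda),\qquad|z|\le\rho+\tau\le2\rho.
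\]
By (S2), the differences of points of $\tau S'$ that have length at most $10\rho$ lie in at most $(20\rho/\tau)^{bq}$ affine subspaces of dimension at most $2n$. The ratio $\rho/\tau=3\sqrt{2q/d}/\eta$ does not depend on $K$. Lemma \ref{lem:proj} gives a matrix $M'$ with $\|M'\|\le\eta$ such that $|u'+M'z'|\ge E^{-C}|(u',z')|$ for every such difference $(u',z')$. Set
\[
 g'=u+M'z.
\]
Then $|g'-g|\le1+\sqrt2+\tau+2\rho\le3$ and
\[
 [g']\le(1+\eta)[s']\le(1+\eta)^2a^2(L+\sqrt K).
\]
This gives both forms of \eqref{eq:seplip}.

Let $1/K\le|x-y|\le1$, so that $|\Delta s'|\ge\tau$. If $|\Delta s'|\le10\rho$, then $|\Delta g'|\ge E^{-C}\tau$. Otherwise $|\Delta z|\le4\rho$ forces $|\Delta u|\ge6\rho$, and $|\Delta g'|\ge2\rho$. In both cases
\[
 |\Delta g'|\ge E^{-C}\Lambda/K\ge E^{-C}K^{2\beta-1}.
\]
This is at least $15K^{\beta-1}$, as \eqref{eq:sep} requires, provided $K\ge E^{C\mu}$ with $C$ large enough.

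\paragraph{Step 5: the size of $K$.}
For the scaffolds of Lemma \ref{lem:scaffold}(b) we have $q=10m$, $b=C$ and $\eta=1$. Hence $E^{C\mu}\le(2\mu)^{C_0\mu^2}$ for a suitable absolute $C_0$. For those of Lemma \ref{lem:scaffold}(a), each of $D$, $q$ and $b$ is at most $(2/\eta)^{C_m}$, and therefore so is $\log E^{C\mu}$, with a larger $C_m$. \qed

\subsection{Proof of Lemma \ref{lem:smooth}}

In this proof $c$ and $C$ may depend on $m$ and $a$. Choose a smooth $\vartheta\ge0$ supported in $[-2,2]^n$ such that $\sum_{k\in\Z^n}\vartheta(x-k)=1$ and $\sum_{k\in\Z^n}k\,\vartheta(x-k)=x$. A tensor product of hat functions convolved with an even mollifier has these properties. Let $\omega\in(0,1]$ be a small constant depending only on $m$. Choose $h\in[c_1/(2K),c_1/K]$ with $2\pi/h\in\Z$, where $c_1\le1/(2\sqrt n)$ is a small constant depending on $m$ and $a$. Let $v_k$ be a point of $\omega h\Z^m$ nearest to $g(hk)$, and define
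\[
 s(x)=\sum_kv_k\,\vartheta(x/h-k),\qquad z(x)=\omega h\,(\cos x_i,\sin x_i)_{i\le n},\qquad H=(s,z).
\]
The terms that contribute at $x$ have $|v_k-g(x)|\le Ch$, and the translates of $\vartheta$ sum to one. Hence $|s-g|\le Ch$ and $|D^jH|\le Ch^{1-j}$ for $1\le j\le n+3$. The translates of $\vartheta$ also reproduce linear maps, so
\begin{equation}\label{eq:outer}
 |s-\iota|+|D(s-\iota)|+|z|+|Dz|\le C_m\omega\qquad\text{for }|x|\ge R_*+2.
\end{equation}

We estimate the covering numbers of the set of secants
\[
 \Sigma=\Bigl\{\frac{H(y)-H(x)}{|y-x|}:\ 0<|y-x|\le1\Bigr\}.
\]
Because of the component $z$, every secant has length at least $\omega h/2$. Let $Q_k=h(k+[0,1]^n)$. To a pair of cubes $Q_k,Q_{k'}$ at distance at most $1$ assign a \emph{type}, consisting of the residue of $k$ modulo $2\pi/h$, the vector $k'-k$, and the differences $v_{k+l}-v_k$ and $v_{k'+l}-v_k$ for $\|l\|_\infty\le3$. These differences are vectors of $\omega h\Z^m$ of length at most $C$. So there are at most $Ch^{-P_1}$ types, where $P_1=2n+2\cdot7^nm$. Two pairs of cubes of the same type produce the same secants.

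For a fixed $k$, each secant with $x\in Q_k$ is a value of
\[
 (x,\theta,t)\longmapsto\int_0^1DH(x+t't\theta)\,\theta\,dt',\qquad(x,\theta,t)\in Q_k\times\mathbb S^{n-1}\times[0,1].
\]
This map is $(C/h)$-Lipschitz, and for $\tau\in(0,1]$ its domain can be covered by $C\tau^{-2n}$ balls of radius $\tau$. Normalization to unit length is $(C/h)$-Lipschitz on $\Sigma$. Taking one pair of cubes of each type, we see that the directions of $\Sigma$ can be covered by $Ch^{-P_1-4n}\tau^{-2n}$ balls of radius $\tau$. Since $2n<m$, Lemma \ref{lem:proj} gives $M$ with $\|M\|\le1$ and
\begin{equation}\label{eq:inner}
 |\Delta(s+Mz)|\ge ch^{P}|x-y|\quad\text{for }|x-y|\le1,\qquad P=P_1+4n+1.
\end{equation}
The exponent $P$ does not depend on $a$. After enlarging it we may assume that it depends only on $m$.

Let $\chi:\R^n\to[0,1]$ be smooth, equal to $1$ on $B(R_*+3)$ and to $0$ outside $B(R_*+4)$, with derivatives up to order $n+3$ bounded by $C_m$. Set $\tilde g=\iota+\chi\,(s+Mz-\iota)$. Then $\tilde g-g=\chi\,(s+Mz-g)$ has length at most $Ch$, which is at most $1/(7K)$ if $c_1$ is small. The derivative bounds follow from those for $H$ and from \eqref{eq:outer}.

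Let $|x-y|\le1$. If both points are in $B(R_*+3)$, then \eqref{eq:inner} gives the lower bound. Otherwise the segment between them lies in $\{|x|\ge R_*+2\}$. There $|D(\tilde g-\iota)|\le C_m\omega\le1/2$ by \eqref{eq:outer} and the choice of $\omega$, so $|\Delta\tilde g|\ge|x-y|/2$. \qed

\section{Proofs from Section \ref{sec:main}}\label{app:main}

\subsection{Proof of Theorem \ref{thm:main}}

A continuous map on $B(R)$ is within $\eps/2$ of a Lipschitz map, and halving $\eps$ only changes the constant $C$ in \eqref{eq:main}. So we may assume that $f$ is Lipschitz. By rescaling the input we may assume $R=1$. A constant can be produced by one neuron, so we may also assume $f(0)=0$. Put
\[
 L=\max(\Lip(f),A\eps),
\]
where $A\ge1$ depends only on $m$ and is fixed in Step 4. No constant before that point depends on $A$.

\paragraph{Step 1: extension.}
Let $\pi$ be the nearest-point projection onto $B(1)$, and let $\chi(x)=\min(1,\max(0,2-|x|))$. Define
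\[
 g_0=L\iota+\chi\,(f\circ\pi-L\iota).
\]
Then $g_0=f$ on $B(1)$, $|g_0-L\iota|\le3L$ and $[g_0]\le6L$. Also $g_0(x)=L\iota x$ for $|x|\ge R_0:=2$.

\paragraph{Step 2: the scales.}
Take $K_0\ge4$ from Proposition \ref{prop:sep} and $P$ from Lemma \ref{lem:smooth}. Let $\zeta=\beta/(2P)$, $r_0=12$, $\delta_0=\eps/4$, and
\[
 K_j=K_0^{(1+\zeta)^j},\qquad r_{j+1}=r_j/K_j,\qquad\delta_{j+1}=\delta_jK_j^{\beta-1}.
\]
Then $r_{j+1}\le r_j/4$ and $\delta_{j+1}\le\delta_j/2$. Put $\kappa_0=\delta_0/r_0=\eps/48$ and $\kappa_1=\kappa_0/K_0$. Summing a geometric series in the exponent gives
\begin{equation}\label{eq:gain}
 \frac{\delta_j}{r_j}=\kappa_0\Bigl(\frac{r_0}{r_j}\Bigr)^\beta=\kappa_0\Bigl(\frac{K_j}{K_0}\Bigr)^{2P},
 \qquad\text{and hence}\qquad
 \frac{\delta_{j+1}}{r_j}\ge\frac{\delta_j}{r_jK_j}\ge\kappa_1.
\end{equation}
Since $\delta_j/r_{j+1}\to\infty$, there is a first index $j_*\ge0$ with $7\delta_{j_*}>Lr_{j_*+1}$. We write $\delta_*,r_*,K_*$ for the values at this index.

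\paragraph{Step 3: iteration.}
Let $j<j_*$, and suppose that $g_j$ is Lipschitz and equals $L\iota$ for $|x|\ge R_j$. Apply Proposition \ref{prop:sep} to $g_j$ with $(\delta,r,K)=(\delta_j,r_j,K_j)$, and call the result $g_j'$. Since $\log K_j$ grows exponentially, there is $j_0\ge1$, depending only on $m$, such that the second form of \eqref{eq:seplip} is available with $\eta=j^{-2}$ for all $j\ge j_0$. We use that form for $j\ge j_0$ and the first form for $j<j_0$. The product of the resulting factors $\gamma_j\ge1$ is at most $C_m$.

Let $R_{j+1}=R_j+2r_j$. Let $\chi_j:\R^n\to[0,1]$ be $(1/r_j)$-Lipschitz, equal to $1$ on $B(R_j+r_j)$ and to $0$ for $|x|\ge R_{j+1}$. Set
\[
 g_{j+1}=g_j+\chi_j\,(g_j'-g_j).
\]
Then $g_{j+1}=L\iota$ for $|x|\ge R_{j+1}$, and $|g_{j+1}-g_j|\le\delta_j$. Moreover
\begin{equation}\label{eq:stage}
 |\Delta g_{j+1}|\ge5\delta_{j+1}\qquad\text{whenever }r_{j+1}\le|x-y|\le r_j.
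\end{equation}
If both points are in $B(R_j+r_j)$, this is \eqref{eq:sep}. Otherwise both have norm at least $R_j$, and $|\Delta g_{j+1}|\ge Lr_{j+1}-2\delta_j\ge5\delta_j$ because $j<j_*$.

The inequality $j<j_*$ also gives $\delta_j/r_j\le L/(7K_j)$. Therefore
\[
 [g_{j+1}]\le\max([g_j],[g_j'])+\delta_j/r_j\le\gamma_j\bigl([g_j]+LK_j^{-1/2}\bigr).
\]
As $\sum_jK_j^{-1/2}\le C_m$, we conclude that $[g_{j_*}]\le C_mL$. Also $R_{j_*}\le2+2\sum_jr_j\le34$.

\paragraph{Step 4: smoothing.}
Apply Lemma \ref{lem:smooth} with $K=K_*$ to the map $x\mapsto g_{j_*}(r_*x)/(Lr_*)$, and undo the scaling. We obtain a smooth map $\tilde g$, equal to $L\iota$ outside $B(100)$, such that
\begin{gather}
 |\tilde g-g_{j_*}|\le\frac{Lr_*}{7K_*}\le\delta_*,\qquad
 |D^i\tilde g|\le C_mL\Bigl(\frac{K_*}{r_*}\Bigr)^{i-1}\quad(1\le i\le n+3),\label{eq:final1}\\
 |\Delta\tilde g|\ge c_mLK_*^{-P}|x-y|\qquad\text{whenever }|x-y|\le r_*.\label{eq:final2}
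\end{gather}
We have $\delta_*/r_*\le L$. For $j_*=0$ this holds because $\kappa_0\le\eps\le L$, and for $j_*\ge1$ because $\delta_*\le\delta_{j_*-1}\le Lr_*$. By \eqref{eq:gain},
\begin{equation}\label{eq:budget}
 (r_0/r_*)^\beta=(K_*/K_0)^{2P}\le L/\kappa_0.
\end{equation}
Since also $A\le L/\kappa_0$, taking the geometric mean gives $L/\kappa_0\ge\sqrt A\,(K_*/K_0)^P$. The constant in \eqref{eq:final2} is therefore at least $c_m\sqrt A\,K_0^{-P}\kappa_0$. We fix $A$, depending only on $m$, so that this is at least $\kappa_0$.

We claim that
\begin{equation}\label{eq:global}
 |\tilde g(x)-\tilde g(y)|\ge\kappa_1|x-y|\qquad\text{for all }x,y\in\R^n.
\end{equation}
For $|x-y|\le r_*$ this has just been shown. For the other pairs, note that $|\tilde g-g_j|\le\sum_{i=j}^{j_*}\delta_i\le2\delta_j$ for every $j\le j_*$. If $r_{j+1}\le|x-y|\le r_j$ with $j<j_*$, then \eqref{eq:stage} and \eqref{eq:gain} give
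\[
 |\Delta\tilde g|\ge5\delta_{j+1}-4\delta_{j+1}\ge\kappa_1r_j\ge\kappa_1|x-y|.
\]
If $|x-y|\ge r_0=12$, then $|\tilde g-L\iota|\le3L+2\delta_0\le4L$ gives $|\Delta\tilde g|\ge L|x-y|-8L\ge L|x-y|/3$. This proves \eqref{eq:global}. We also have $|\tilde g-f|\le2\delta_0=\eps/2$ on $B(1)$.

\paragraph{Step 5: the network.}
Apply Lemma \ref{lem:net} to $\Phi=\tilde g-L\iota$ with $\tau=\kappa_1/2$. Add a constant to the resulting network $N_0$ so that $N_0(0)=\Phi(0)$. Let
\[
 N(x)=L\iota\bigl(\relu(x)-\relu(-x)\bigr)+N_0(x).
\]
This network has one hidden layer. It satisfies $N(0)=\tilde g(0)$ and $\Lip(N-\tilde g)\le\kappa_1/2$. Hence $|N-f|\le\eps/2+\kappa_1/2\le\eps$ on $B(1)$, and by \eqref{eq:global}
\[
 \kappa(N)\ge\frac{\kappa_1}2=\frac{\eps}{96K_0}.
\]
This is \eqref{eq:main}. By \eqref{eq:final1}, $\Lip(N)\le C_mL\le C_m(\Lip(f)+\eps)$.

By \eqref{eq:budget}, both $K_*$ and $1/r_*$ are at most $(2+\Lip(f)/\eps)^{C_m}$. By \eqref{eq:final1} and $|\Phi|\le4L$, a bound of the same form holds for the ratio $Y/\tau$ in Lemma \ref{lem:net}, and hence for the width. This proves \eqref{eq:mainlip}. Finally, the output of the hidden layer is nonnegative, so inserting layers $x\mapsto\relu(x)$ after it raises the depth without changing $N$ or its width. \qed

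\subsection{Proof of Proposition \ref{prop:sharp}}

If $f(x)=f(y)$, then $|N(x)-N(y)|\le2\eps$. For the map in (a), apply this to antipodal points with $|x|=R$. For the same $x$ we have $|N(x)-N(0)|\ge\ell R-2\eps$. This proves (a).

For (b), write $m=m_1+m_2$ with $0\le m_i\le n$. Let $U_i$ be the closed unit ball of $\R^{m_i}$, and choose embeddings $\alpha_i:U_i\to B(R)$ with disjoint images. By Tietze's theorem there is a continuous $f$ with $f(\alpha_1(u))=(u,0)$ and $f(\alpha_2(v))=(0,-v)$. If $N$ is continuous and $|N-f|\le1/2$, then
\[
 (u,v)\longmapsto(u,v)-N(\alpha_1(u))+N(\alpha_2(v))
\]
takes values of length at most $1$, and so maps $U_1\times U_2$ into itself. By Brouwer's theorem it has a fixed point. At that point $N(\alpha_1(u))=N(\alpha_2(v))$. \qed

\section{Miscellaneous Lemmas}\label{app:misc}

The \emph{directions} of a set $\Sigma$ are the unit vectors $z/|z|$ with $z\in\Sigma\setminus\{0\}$.

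\begin{lemma}[Random Projection]\label{lem:proj}
Let $0\le k<l<q$ be integers, $\eta\in(0,1]$ and $N_1,N_2\ge1$. Suppose that for $i=1,2$ the set $\Sigma_i\subset\R^l\times\R^{q-l}$ satisfies one of the following.
\begin{enumerate}
\item[(i)] For every $t\in(0,1]$, its directions can be covered by at most $N_it^{-k}$ balls of radius $t$.
\item[(ii)] It is contained in a union of at most $N_i$ affine subspaces of dimension at most $k$.
\end{enumerate}
Then there is $M\in\R^{l\times(q-l)}$ with $\|M\|\le\eta$ such that, for $i=1,2$ and all $(u,z)\in\Sigma_i$,
\[
 |u+Mz|\ge t_i\,|(u,z)|,\qquad t_i=\Bigl(\Bigl(\frac{Cq}{\eta l}\Bigr)^lN_i\Bigr)^{-1/(l-k)}.
\]
\end{lemma}

\begin{proof}
An affine subspace of dimension at most $k$ lies in a linear subspace of dimension $k+1\le l$. By comparing volumes in a spherical shell, the unit sphere of the latter can be covered by $2(k+1)(1+2/t)^k\le6^lt^{-k}$ balls of radius $t$. So (ii) reduces to (i) after multiplying $C$ by $6$. We prove case (i) with $C=640$. In particular $t_i\le1/8$.

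Let $M$ have independent centered Gaussian entries of standard deviation $\sigma=\eta/(4\sqrt q)$. Then $\mathbb E\|M\|\le\sigma(\sqrt l+\sqrt{q-l})\le\eta/2$ by \cite[Section 7.3]{Ver}. Hence $\|M\|\le\eta$ with probability at least $1/2$. Among the directions of $\Sigma_i$ choose a $2t_i$-net with at most $N_it_i^{-k}$ points. For a net point $(u,z)$ with $|z|\ge1/3$, multiplying the maximal density of $Mz$ by the volume of a ball gives
\[
 \mathbb P\bigl(|u+Mz|\le4t_i\bigr)\le\Bigl(\frac3{\sigma\sqrt{2\pi}}\Bigr)^l\Bigl(4t_i\sqrt{\frac{2\pi\mathrm e}l}\Bigr)^l\le\Bigl(\frac{80\,t_iq}{\eta l}\Bigr)^l.
\]
The sum of these probabilities over each net is at most $8^{-l}$. So there is an $M$ with $\|M\|\le\eta$ for which none of these events occurs. At a net point with $|z|<1/3$ we have $|u+Mz|\ge|u|-|z|\ge1/2\ge4t_i$. The map $(u,z)\mapsto u+Mz$ has norm at most $\sqrt2$. Every direction of $\Sigma_i$ therefore has an image of length at least $4t_i-2\sqrt2\,t_i\ge t_i$.
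\end{proof}

\begin{lemma}[A Well-Spread Frame]\label{lem:frame}
Let $p=4m$. There is $G\in\R^{p\times n}$ with $\|G\|\le\sqrt p/4$ such that, for every $z\in\R^n$, at least $m$ indices $i$ satisfy $c|z|\le|(Gz)_i|\le|z|/2$.
\end{lemma}

\begin{proof}
The pairs $(u,z)\in\R^p\times\R^n$ in which $u$ has at most $2m$ nonzero entries lie in at most $2^p$ subspaces of dimension at most $3m$. Lemma \ref{lem:proj} with $l=p$ and $k=3m$ gives $M$ with $\|M\|\le1$ and $|u+Mz|\ge c|z|$ for all these pairs. So after deleting the $2m$ entries of $Mz$ of largest modulus, the rest still has length at least $c|z|$. Each deleted entry thus has modulus at least $c|z|/\sqrt p$. Since $|Mz|\le|z|$, at most $p/4=m$ entries have modulus above $2|z|/\sqrt p$. Take $G=\sqrt p\,M/4$.
\end{proof}

\begin{lemma}[Global Approximation of the Derivative]\label{lem:net}
Let $\Phi:\R^n\to\R^m$ be smooth and supported in $B(100)$, with all derivatives of order $0,\dots,n+3$ bounded by $Y$. For every $\tau>0$ there is a ReLU network $N_0$ with one hidden layer, of width at most $C_m(1+Y/\tau)^3$, such that $\Lip(N_0-\Phi)\le\tau$ on $\R^n$.
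\end{lemma}

\begin{proof}
Treating each output separately with accuracy $\tau/\sqrt m$, we may assume that $\Phi$ is scalar and nonzero. Its Fourier transform satisfies $|D^j\hat\Phi(\xi)|\le C_mY(1+|\xi|)^{-n-3}$ for $j\le2$. Fourier inversion in polar coordinates gives
\[
 \Phi(x)=\int_{\mathbb S^{n-1}}h_\theta(\ip\theta x)\,d\theta,\qquad
 h_\theta(t)=(2\pi)^{-n}\operatorname{Re}\int_0^\infty\hat\Phi(r\theta)\,\mathrm e^{\mathrm irt}r^{n-1}\,dr.
\]
The function $r\mapsto r^{n+1}\hat\Phi(r\theta)$ vanishes at $0$ together with its first derivative. It and its first two derivatives are bounded by $C_mY(1+r)^{-2}$. Two integrations by parts give $|h_\theta''(t)|\le C_mY/(1+t^2)$. By the Riemann--Lebesgue lemma, $h_\theta'(t)\to0$ as $t\to-\infty$. Thus
\[
 \nabla\Phi(x)=\int_{\mathbb S^{n-1}}\int_\R\theta\,h_\theta''(t)\,\mathbf 1\{t<\ip\theta x\}\,dt\,d\theta,
 \qquad V:=\iint|h_\theta''(t)|\,dt\,d\theta\le C_mY.
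\]
Draw $(\theta_i,t_i)$, $i\le W$, independently with density $|h_\theta''(t)|/V$, and let
\[
 N_0(x)=\frac VW\sum_{i=1}^W\operatorname{sign}\bigl(h_{\theta_i}''(t_i)\bigr)\relu(\ip{\theta_i}x-t_i).
\]
With the convention $\relu'(0)=0$, $\nabla N_0(x)$ is an average of $W$ independent vectors of length at most $V$ and mean $\nabla\Phi(x)$. Half-spaces of $\R^{n+1}$ have VC dimension $n+2$. By the Sauer--Shelah lemma, the vector $(\mathbf 1\{t_i<\ip{\theta_i}x\})_{i\le W}$ therefore takes at most $(W+1)^{n+2}$ values as $x$ varies. Symmetrization and Hoeffding's inequality \cite{Ver}, applied in each coordinate, yield
\[
 \mathbb E\sup_{x\in\mathbb Q^n}|\nabla N_0(x)-\nabla\Phi(x)|\le C_mV\sqrt{\frac{\log(2W)}W}\le C_mYW^{-1/3}.
\]
This is at most $\tau$ for some $W\le C_m(1+Y/\tau)^3$. Fix a sample for which the supremum is at most $\tau$. Both gradients are continuous off finitely many hyperplanes, so the bound holds almost everywhere. Hence $\Lip(N_0-\Phi)\le\tau$.
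\end{proof}

\end{appendices}
\end{document}
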